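# A short proof of the generalization bound for denoising score matching under relaxed manifold assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yakovlev and Puchkin proved that denoising score matching over ReLU networks attains the rate $n^{-2\beta/(2\beta+d)}$, with polynomial dependence on the ambient dimension, when the data are a noisy $\beta$-Hölder image of the uniform law on $[0,1]^d$. We give a short proof. Gauss quadrature in the latent cube replaces the data law by a finite Gaussian mixture, so the network only has to compute one softmax. The argument also improves the dependence on the ambient dimension and the stopping time. We make explicit the dependence on the Hölder constant, which the original statement suppresses, and show that it cannot be removed.

## 1. Introduction

Score-based generative models (Song et al., 2021a) corrupt a sample $X_0\in\mathbb R^D$ with the Ornstein–Uhlenbeck process $\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dW_t$ and then reverse time. The reversal involves the *score* $s^*(y,t)=\nabla\log\mathsf p^*_t(y)$, where $\mathsf p_t^*$ is the density of $X_t$. The score has to be learned from data, usually by denoising score matching (Vincent, 2011).

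Oko et al. (2023) obtained rates for this estimate that are governed by $D$. Rates governed by an intrinsic dimension were studied for linear subspaces by M. Chen et al. (2023), and for manifolds by Tang and Yang (2024) and Azangulov et al. (2024). Yakovlev and Puchkin (2025), cited below as [YP], allow the samples to leave the manifold and need neither positive reach nor a density lower bound. Their proof is long, for three main reasons.

- The score is treated as a ratio of sums of integrals over small cubes. Each integral is approximated as a function of $\binom{d+\lfloor\beta\rfloor}{d}+1$ variables, using a general theorem on Hölder classes.
- The denominator can be exponentially small in $D$. This calls for relative error bounds and a multiscale division network.
- The unbounded loss is handled with a fractional Bernstein condition, Orlicz norms and a truncated covering argument.

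Several other papers address parts of this problem. Yakovlev, Markovich and Puchkin (2025) study the same model at a fixed time, with GELU networks and a localization argument. Mu et al. (2026) approximate scores of compactly supported laws by a softmax over local Taylor modules. A module of order $M$ has size $\mathcal O(D^M)$, and the error is controlled pointwise through a regularity theorem for measures. Gao et al. (2026) treat data that are themselves a finite Gaussian mixture, using ReLU–ReQU networks. Holk et al. (2024, Appendix B) and Stéphanovitch et al. (2025, Proposition 12) give Bernstein conditions and oracle inequalities for denoising losses.

**Our contribution.**

- We reprove the approximation and generalization theorems of [YP] and sharpen both. The only approximation result imported is that ReLU networks can multiply two numbers.
- The main step is local moment matching (Zhang, 2009; Wu and Yang, 2020; Ma et al., 2024), carried out in the *latent* cube rather than in $\mathbb R^D$. There a bounded number of atoms per cell suffices, whatever $D$ is.

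**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\lfloor\beta\rfloor$ is the largest integer strictly below $\beta$. Constants in $\lesssim$ and $\mathcal O(\cdot)$, and those written $C$, depend on $d$ and $\beta$ only. We write $a\vee b$ and $a\wedge b$ for the maximum and minimum, and put $P=\binom{d+\lfloor\beta\rfloor}{d}$.

**Paper structure.** Section 2 fixes definitions and Section 3 states the results. Section 4 discusses the Hölder constant. Section 5 outlines the proofs, which are given in full in the appendices.

## 2. Preliminaries and notations

**Denoising score matching.** Fix $0<t_0\le T$. Let $m_t=e^{-t}$, $\sigma_t^2=1-e^{-2t}$ and $Z\sim\mathcal N(0,I_D)$. Given $X_0=x$, the vector $X_t$ is distributed as $m_tx+\sigma_tZ$, whose score is $s_x(y,t)=-(y-m_tx)/\sigma_t^2$. Define a norm, the loss and the risk by

$$\|\varphi\|_x^2=\int_{t_0}^T\mathbb E\|\varphi(m_tx+\sigma_tZ,t)\|^2\,\mathrm dt,\qquad \ell(s,x)=\|s-s_x\|_x^2,$$

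$$\mathcal R(s)=\mathbb E\|s-s^*\|_{X_0}^2=\int_{t_0}^T\mathbb E\|s(X_t,t)-s^*(X_t,t)\|^2\,\mathrm dt .$$

Since $s^*(X_t,t)=\mathbb E[s_{X_0}(X_t,t)\mid X_t]$, the Pythagorean theorem gives Vincent's identity

$$\mathcal R(s)=\mathbb E\big[\ell(s,X_0)-\ell(s^*,X_0)\big].\tag{1}$$

The estimate $\hat s$ is any minimizer of $\sum_{i=1}^n\ell(s,Y_i)$ over a given class, where $Y_1,\dots,Y_n$ are independent copies of $X_0$.

**Smoothness classes.** A map $g$ lies in $\mathcal H^\beta([0,1]^d,\mathbb R^D,H)$ if each coordinate satisfies two conditions. Its partial derivatives of orders $1,\dots,\lfloor\beta\rfloor$ are bounded by $H$, and those of order $\lfloor\beta\rfloor$ are $(\beta-\lfloor\beta\rfloor)$-Hölder with constant $H$ for $\|\cdot\|_\infty$. The Taylor polynomial $g^\circ$ of degree $\lfloor\beta\rfloor$ at a point $u_0$ then satisfies

$$\|g(u)-g^\circ(u)\|\lesssim H\sqrt D\,\|u-u_0\|_\infty^\beta,\qquad u\in[0,1]^d.\tag{2}$$

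**Neural networks.** The class $\mathsf{NN}(L,W,S,B)$ consists of ReLU networks with $L$ affine layers, layer sizes $W=(W_0,\dots,W_L)$, and at most $S$ non-zero weights (biases included), all of magnitude at most $B$.

Because $x=\mathrm{ReLU}(x)-\mathrm{ReLU}(-x)$, carrying a number through a layer costs $\mathcal O(1)$ weights. Networks can therefore be composed, run in parallel and padded in the usual way. Projection onto an interval is computed exactly with $\mathcal O(1)$ weights. The maximum of $N$ numbers is computed exactly with $\mathcal O(N)$ weights and depth $\mathcal O(\log 2N)$.

We use the following fact (Yarotsky, 2017; in this form, Schmidt-Hieber, 2020, Lemma A.2).

> **(M)** For each $j\in\mathbb N$, there is a ReLU network of depth $\mathcal O(j)$ and width $\mathcal O(1)$, with weights in $[-1,1]$, that approximates $(x,x')\mapsto xx'$ on $[0,1]^2$ within $2^{-j}$.

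## 3. Main results

The model and the class of estimators are those of [YP].

**Assumption 3.1.** *We have $X_0=g^*(U)+\sigma_{\rm data}\,\xi$, where $U\sim\mathrm{Un}([0,1]^d)$ and $\xi\sim\mathcal N(0,I_D)$ are independent, $\sigma_{\rm data}\in[0,1)$, and $g^*\in\mathcal H^\beta([0,1]^d,\mathbb R^D,H)$ takes values in the unit ball.*

This assumption is in force throughout. Put $\tilde\sigma_t^2=m_t^2\sigma_{\rm data}^2+\sigma_t^2\in[\sigma_t^2,1]$, which increases with $t$. Then $\mathsf p_t^*$ is a mixture of the laws $\mathcal N(m_tg^*(u),\tilde\sigma_t^2I_D)$, and

$$s^*(y,t)=\frac{m_tf^*(y,t)-y}{\tilde\sigma_t^2},\qquad f^*(y,t)=\mathbb E[g^*(U)\mid X_t=y],\qquad\|f^*\|\le1 .$$

The derivative of $m_t^2/\tilde\sigma_t^2$ is $-2m_t^2/\tilde\sigma_t^4$. Hence, for every $\sigma_{\rm data}\in[0,1)$,

$$\int_{t_0}^T\frac{m_t^2}{\tilde\sigma_t^4}\,\mathrm dt\le\frac1{2\tilde\sigma_{t_0}^2}.\tag{3}$$

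**Definition 3.2.** *Let $\mathrm{clip}$ be the Euclidean projection onto the centered ball of radius $2$. The class $\mathcal S(L,W,S,B)$ consists of the maps*

$$s(y,t)=\frac{m_t\,\mathrm{clip}(f(y,t))-y}{m_t^2\sigma^2+\sigma_t^2},\qquad f\in\mathsf{NN}(L,W,S,B),\quad\sigma\in[0,1).$$

### 3.1 Score approximation

**Theorem 3.3.** *For each $\varepsilon\in(0,1)$ there is a configuration, depending only on $d,\beta,D,\varepsilon$, with*

$$L\lesssim\log^2\frac{2D}\varepsilon,\quad\|W\|_\infty\lesssim\varepsilon^{-d}+D,\quad S\lesssim D\varepsilon^{-d}\log^2\frac{2D}\varepsilon,\quad\log B\lesssim\log\frac{2D}\varepsilon,$$

*that has the following property. If*

$$\varepsilon\le\tilde\sigma_{t_0}^2\qquad\text{and}\qquad H\sqrt D\,\varepsilon^{\beta\wedge1}\le\tilde\sigma_{t_0},\tag{4}$$

*then some $s\in\mathcal S(L,W,S,B)$ satisfies $\mathcal R(s)\lesssim(1+H^2D)\,\varepsilon^{2\beta}/\tilde\sigma_{t_0}^2$.*

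The proof is in Appendix A. This recovers Theorem 3.3 of [YP] with a smaller network. For $\varepsilon\le1/e$ their hypotheses imply (4), and for $\varepsilon>1/e$ the network $f=0$ suffices by (3).

### 3.2 Score estimation

For $n\ge2$, let $\mathcal S_n$ be the class of Theorem 3.3 with $\varepsilon=n^{-1/(2\beta+d)}$.

**Theorem 3.4.** *Let $T\ge1$ and $\delta\in(0,1)$.*

*(i) Suppose that $n\ge\sigma_{t_0}^{-2(2\beta+d)}\vee(H\sqrt D/\sigma_{t_0})^{(2\beta+d)/(\beta\wedge1)}$. With probability at least $1-\delta$, the estimate over $\mathcal S_n$ satisfies*

$$\mathcal R(\hat s)\lesssim\frac{n^{-\frac{2\beta}{2\beta+d}}}{\sigma_{t_0}^2}\Big(H^2D+TD^2\log^6(nD)\log\frac4\delta\Big).$$

*(ii) Suppose instead that $t_0\le1$, $n\sigma_{t_0}^2\ge1$ and*

$$n\sigma_{t_0}^2\ge\Bigg(\frac{D\sqrt{\log(n\sigma_{t_0}^2)}}{\sigma_{t_0}^2\sqrt{2\beta+d}}\Bigg)^{2\beta+d}\vee\Bigg(\frac{Hd^{\lfloor\beta\rfloor}\sqrt D}{\lfloor\beta\rfloor!\,\sigma_{t_0}}\Bigg)^{2+d/\beta}\vee\Bigg(\frac{H\sqrt D}{\sigma_{t_0}}\Bigg)^{2\beta+d}.\tag{5}$$

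*Then $\mathcal S_n$ obeys the size bounds*

$$\begin{aligned}&L\lesssim D^2\log^4n,&&\|W\|_\infty\lesssim t_0^{-1}D^5(n\sigma_{t_0}^2)^{\frac d{2\beta+d}}\log^6n,\\&\log B\lesssim D\log^2n,&&S\lesssim t_0^{-1}D^{6+2P}(n\sigma_{t_0}^2)^{\frac d{2\beta+d}}(\log n)^{10+4P}.\end{aligned}\tag{6}$$

*Moreover, for every class $\mathcal S(L,W,S,B)\supseteq\mathcal S_n$ that obeys (6), with probability at least $1-\delta$,*

$$\mathcal R(\hat s)\lesssim\frac{(n\sigma_{t_0}^2)^{-\frac{2\beta}{2\beta+d}}}{\sigma_{t_0}^2}\Big(H^2D+TD^{10+2P}(\log n)^{17+4P}\log\frac4\delta\Big).$$

The proof is in Appendix B. The main result of [YP], their Theorem 3.4, assumes (5), takes a class of size (6), and bounds $\mathcal R(\hat s)$ by a multiple of

$$\frac{T^2D^{12+2P}}{\sigma_{t_0}^2}(n\sigma_{t_0}^2)^{-\frac{2\beta}{2\beta+d}}(\log n)^{20+4P}\,\log T\,\log D\,\log^3\frac1{t_0}\,\log\frac4\delta.\tag{7}$$

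The conditions $t_0\le1$ and $n\sigma_{t_0}^2\ge1$ are implicit in (5) and (7). The factors $\log T$, $\log D$ and $\log(1/t_0)$ must be read as bounded away from zero, since otherwise (7) can vanish.

Part (ii) therefore contains that theorem, with the role of $H$ explained in Section 4. Part (i) is stronger: $n$ replaces $n\sigma_{t_0}^2$ in the rate, and the powers of $D$ and of the logarithm no longer depend on $d$ or $\beta$.

## 4. A note on the Hölder constant

In [YP] the constant in front of (7) is said to depend only on $d$ and $\beta$. Their proof, however, treats $H$ as a constant: the factor $H^2$ appears in Step 1 of their Appendix A and is later absorbed into $\lesssim$.

Theorem 3.4(ii) carries the same factor. It gives (7) with constant $C(1+H^2)$ in all cases, and with constant $C$ when $H\le(D\log n)^5$. No proof can remove $H$ altogether.

**Proposition 4.1.** *Let $d=\beta=1$ and $\delta=1/2$, and fix $A\ge1$. There are $D,t_0,T,n,H$ satisfying (5) with the following property. For every class that obeys (6) with hidden constants at most $A$, there is a law as in Assumption 3.1 under which every member of the class has risk greater than $A$ times (7).*

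The proof is in Appendix C. Theorems 3.3 and 3.4 do not rely on it.

## 5. Proof sketches of main results

### 5.1 Proof sketch of Theorem 3.3

On a cell of side $\varepsilon$, the generator is nearly a polynomial in $d$ variables. A fixed Gauss rule on the cell therefore nearly matches all low-order moments of $g^*(U)$ at once. This gives a mixture of $\mathcal O(\varepsilon^{-d})$ Gaussians that is close to $\mathsf p^*_{t_0}$ in Kullback–Leibler divergence.

By de Bruijn's identity, this one divergence bounds the score error integrated over all later times. The score of the finite mixture is given by a softmax, which needs only products, exponentials and reciprocals.

### 5.2 Proof sketch of Theorem 3.4

The loss is a squared norm, so the triangle inequality bounds the squared excess loss by $\|s-s^*\|_x^2$ times an envelope. A second-order expansion of the moment generating function then gives a fast rate for each fixed $s$. Rounding the weights produces a net that works for all $x\in\mathbb R^D$ simultaneously, and a union bound finishes the proof.

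## Appendix A. Proof of Theorem 3.3

Throughout this appendix, $\tilde\sigma=\tilde\sigma_{t_0}$.

**Step 1: a finite mixture.** Take points $x_1,\dots,x_N$ in the unit ball and positive weights $w_i$ summing to one. Let $\mathsf q_t$ be the density of $\sum_iw_i\,\mathcal N(m_tx_i,\tilde\sigma_t^2I_D)$. Its score is $s^\circ=(m_tf^\circ-y)/\tilde\sigma_t^2$, where

$$f^\circ(y,t)=\frac{\sum_iw_ie^{V_i}x_i}{\sum_iw_ie^{V_i}},\qquad V_i=\frac{m_t}{\tilde\sigma_t^2}\,y^\top x_i-\frac{m_t^2}{2\tilde\sigma_t^2}\|x_i\|^2.\tag{8}$$

The following lemma is proved in Appendix A.1.

**Lemma A.1.** *Under (4), the points and weights can be chosen so that $\min_iw_i\gtrsim\varepsilon^d$, hence $N\lesssim\varepsilon^{-d}$, and*

$$\mathrm{KL}(\mathsf p^*_{t_0}\,\|\,\mathsf q_{t_0})\lesssim(1+H^2D)\,\varepsilon^{2\beta}/\tilde\sigma^2 .$$

**Step 2: from densities to scores.** We recall de Bruijn's identity (see, e.g., Lyu, 2009). Both densities solve the Fokker–Planck equation of the forward process:

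$$\partial_t\mathsf p_t^*=\operatorname{div}\big(\mathsf p_t^*(s^*+y)\big),\qquad\partial_t\mathsf q_t=\operatorname{div}\big(\mathsf q_t(s^\circ+y)\big).$$

Uniformly in $t\in[t_0,T]$, they have Gaussian tails, and their logarithms grow at most polynomially together with their derivatives. We may therefore differentiate under the integral and integrate by parts:

$$\begin{aligned}\frac{\mathrm d}{\mathrm dt}\mathrm{KL}(\mathsf p_t^*\|\mathsf q_t)&=\int\partial_t\mathsf p_t^*\,\log\frac{\mathsf p^*_t}{\mathsf q_t}-\int\frac{\mathsf p^*_t}{\mathsf q_t}\,\partial_t\mathsf q_t\\&=\int\mathsf p_t^*\big[(s^\circ+y)-(s^*+y)\big]^\top(s^*-s^\circ)=-\int\mathsf p_t^*\,\|s^*-s^\circ\|^2 .\end{aligned}$$

Integrating over $[t_0,T]$ gives $\mathcal R(s^\circ)\le\mathrm{KL}(\mathsf p^*_{t_0}\|\mathsf q_{t_0})$.

**Step 3: a network for the softmax.** The next lemma is proved in Appendix A.2.

**Lemma A.2.** *Let $\Lambda\ge2\vee D\vee\tilde\sigma^{-2}\vee\max_iw_i^{-1}$. There is a ReLU network $f$ such that $\|f(y,t)-f^\circ(y,t)\|\le1/\Lambda$ whenever $\|y\|\le\Lambda$ and $t\ge t_0$. It has depth $\mathcal O(\log^2\Lambda)$, width $\mathcal O(N+D)$, and $\mathcal O(ND\log^2\Lambda)$ non-zero weights of magnitude $\mathcal O(\Lambda^2)$.*

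By (4) and Lemma A.1, we may take $\Lambda=CD\varepsilon^{-d-\beta}$. After padding, this gives the stated configuration. Put $s=(m_t\,\mathrm{clip}(f)-y)/\tilde\sigma_t^2$.

Since $\|f^\circ\|\le1$, clipping does not increase the error and keeps it at most $3$. Also $\mathbb E\|X_t\|^2\le1+D$. Markov's inequality thus yields

$$\mathbb E\|\mathrm{clip}(f(X_t,t))-f^\circ(X_t,t)\|^2\le\frac1{\Lambda^2}+\frac{9(1+D)}{\Lambda^2}\lesssim\varepsilon^{2\beta}.$$

By (3), $\mathcal R(s)\le2\mathcal R(s^\circ)+C\varepsilon^{2\beta}/\tilde\sigma^2$. Steps 1 and 2 complete the proof. ∎

### A.1 Proof of Lemma A.1

Let $G=H\sqrt D$ if $\beta\le1$, and $G=1\vee H\sqrt D$ if $\beta>1$. In both cases (4) gives $G\varepsilon^{\beta\wedge1}\le\tilde\sigma\le1$. Set

$$\Delta=G\varepsilon^\beta/\tilde\sigma\le1,\qquad k=\lceil2\beta\rceil .$$

Split $[0,1]^d$ into $\lceil1/\varepsilon\rceil^d$ equal cubes. On a cube $Q$, let $\pi$ be the uniform law. Let $\kappa$ be the product Gauss–Legendre rule on $Q$ with $k\lfloor\beta\rfloor+1$ nodes per axis. It is a probability measure with weights $\gtrsim1$, and it agrees with $\pi$ on polynomials of degree at most $k\lfloor\beta\rfloor$.

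Take as $x_i$ the images under $g^*$ of the nodes of all cubes. Take as $w_i$ their weights divided by the number of cubes. By joint convexity of $\mathrm{KL}$, it suffices to fix one cube and show that the Gaussian mixtures generated by $\pi$ and $\kappa$ have divergence $\lesssim\Delta^2$.

**Step 1: the image of a cube is small.** Let $g^\circ$ be the Taylor polynomial of $g^*$ at the center of $Q$, and let $\bar g=\int g^*\,\mathrm d\kappa$. Define

$$a(u)=\frac{m_{t_0}}{\tilde\sigma}\big(g^*(u)-\bar g\big),\qquad b(u)=\frac{m_{t_0}}{\tilde\sigma}\big(g^\circ(u)-\bar g\big).$$

We claim that on $Q$

$$\|a-b\|\lesssim\Delta,\qquad\|a\|\vee\|b\|\lesssim\Delta^{1/k}.\tag{9}$$

The first bound is (2). Since $\int a\,\mathrm d\kappa=0$, the second follows once $b$ is shown to oscillate by $\mathcal O(\Delta^{1/k})$ on $Q$. If $\beta\le1$, then $b$ is constant.

If $\beta>1$, enclose $Q$ in a subcube of $[0,1]^d$ of side $\rho=G^{-1/\beta}\in[\varepsilon,1]$. On this subcube $\|g^\circ\|\lesssim1$, by (2). All norms on polynomials of degree at most $\lfloor\beta\rfloor$ in $d$ variables are equivalent. After rescaling, this shows that $v^\top g^\circ$ is $\mathcal O(1/\rho)$-Lipschitz on the subcube for every unit vector $v$. So $b$ oscillates on $Q$ by $\mathcal O(\varepsilon/(\rho\tilde\sigma))$, and

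$$\Big(\frac\varepsilon{\rho\tilde\sigma}\Big)^{2\beta}=\Delta\cdot\frac{G\varepsilon}{\tilde\sigma}\cdot\Big(\frac\varepsilon{\tilde\sigma^2}\Big)^{\beta-1}\le\Delta .$$

As $\Delta^{1/(2\beta)}\le\Delta^{1/k}$, this proves (9).

**Step 2: moment matching.** We adapt the $\chi^2$ argument of Wu and Yang (2020, Lemma 9). Let $\gamma=\mathcal N(0,I_D)$. For $a\in\mathbb R^D$, the density of $\mathcal N(a,I_D)$ with respect to $\gamma$ is $e_a(z)=\exp(a^\top z-\|a\|^2/2)$, and $\langle e_a,e_b\rangle_{L^2(\gamma)}=e^{a^\top b}$.

In the variable $z=(y-m_{t_0}\bar g)/\tilde\sigma$, the two mixtures have $\gamma$-densities $p=\int e_{a(u)}\,\mathrm d\pi$ and $q=\int e_{a(u)}\,\mathrm d\kappa$. Since $\int a\,\mathrm d\kappa=0$, Jensen's inequality gives $q\ge\exp(-\frac12\int\|a\|^2\mathrm d\kappa)\gtrsim1$. Writing $\mu=\pi-\kappa$, we obtain

$$\mathrm{KL}(p\|q)\le\int\frac{(p-q)^2}q\,\mathrm d\gamma\lesssim\sup_{u\in Q}\|e_{a(u)}-e_{b(u)}\|_{L^2(\gamma)}^2+\Big\|\int e_{b(u)}\,\mathrm d\mu(u)\Big\|_{L^2(\gamma)}^2 .$$

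By (9), the first term is $\lesssim\Delta^2$, because for bounded $a$ and $b$

$$\|e_a-e_b\|_{L^2(\gamma)}^2=\big(e^{\|a\|^2/2}-e^{\|b\|^2/2}\big)^2+2e^{a^\top b}\big(e^{\|a-b\|^2/2}-1\big)\lesssim\|a-b\|^2 .$$

The second term equals $\iint e^{b(u)^\top b(u')}\,\mathrm d\mu(u)\,\mathrm d\mu(u')$. The first $k$ terms of the exponential series are polynomials in $u$ of degree at most $k\lfloor\beta\rfloor$, so they integrate to zero against $\mu$. By (9), the remainder is $\lesssim\sup_Q\|b\|^{2k}\lesssim\Delta^2$. ∎

### A.2 Proof of Lemma A.2

**Step 1: three gates.** Consider $xx'$ on $[-\Lambda,\Lambda]^2$, $e^{-x}$ on $[0,\infty)$, and $1/x$ on $[1/\Lambda,1]$. We claim that, for $j\in\mathbb N$, each is approximated within $\mathcal O(\Lambda^22^{-j})$ by a network of depth $\mathcal O(j^2)$, width $\mathcal O(1)$ and weight magnitude $\mathcal O(\Lambda^2)$.

For the product, rescale (M). The other two gates come from Goldschmidt's (1964) iteration $\Phi(z,h)=(z^2,h+hz)$, for which

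$$\Phi^j(z,h)=\Big(z^{2^j},\ h\sum_{0\le i<2^j}z^i\Big).$$

- Start from $(\mathrm{ReLU}(1-2^{-j}x),0)$. The first coordinate of $\Phi^j$ is within $2^{-j}$ of $e^{-x}$. Indeed, with $J=2^j$, we have $0\le e^{-x}-(1-x/J)^J\le x^2e^{-x}/J\le1/J$ for $x\le J$, and $e^{-x}\le1/J$ for $x>J$.
- Start from $(1-x,1/\Lambda)$. The second coordinate of $\Phi^j$, multiplied by $\Lambda$, differs from $1/x$ by $(1-x)^J/x\le\Lambda e^{-J/\Lambda}\le\Lambda^22^{-j}$.

Both orbits stay in $[0,1]^2$, where $\Phi$ is $3$-Lipschitz for $\|\cdot\|_\infty$. Implement each iteration by (M) with accuracy $8^{-j}$, followed by projection onto $[0,1]^2$. After $j$ iterations the accumulated error is at most $3^j8^{-j}\le2^{-j}$. This proves the claim.

Extend each gate and its network to all real arguments by first projecting onto the gate's domain. The gates are then globally $\mathcal O(\Lambda^2)$-Lipschitz, and the error bounds hold everywhere.

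**Step 2: assembling the softmax.** As in Gao et al. (2026), we use the affine logits $V_i$. As in Mu et al. (2026), we subtract their maximum, which leaves (8) unchanged. Compute in turn:

1. $m_t=e^{-t}$, then $\tilde\sigma_t^2=1-(1-\sigma_{\rm data}^2)m_t^2\in[1/\Lambda,1]$, then $\alpha=m_t/\tilde\sigma_t^2\in[0,\Lambda]$;
2. $\alpha y$ and $\alpha m_t$, and from them the $V_i$ by a linear map;
3. $E_i=\exp(V_i-\max_lV_l)$ for $1\le i\le N$;
4. $\sum_iw_iE_ix_i$, which lies in the unit ball, and $\sum_iw_iE_i$, which lies in $[1/\Lambda,1]$ because some $E_i$ equals $1$;
5. their quotient $f^\circ(y,t)$.

For $\|y\|\le\Lambda$ and $t\ge t_0$, every gate is evaluated inside its domain.

This writes $f^\circ$ as a composition of $\mathcal O(1)$ stages. Apart from carrying $\mathcal O(N+D)$ values forward, a stage applies an affine map with $\mathcal O(ND)$ bounded coefficients, or an exact maximum, or $\mathcal O(N+D)$ parallel gates. Each stage is globally $\mathcal O(\Lambda^2)$-Lipschitz for $\|\cdot\|_\infty$.

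Replacing the gates by their networks therefore changes the output by at most $\Lambda^{\mathcal O(1)}2^{-j}$. This holds in the Euclidean norm too, since $D\le\Lambda$. Take $j=\lceil C\log\Lambda\rceil$. Since $N\le\Lambda$, adding up the stages gives the stated size. ∎

## Appendix B. Proof of Theorem 3.4

In Steps 1–3, $\mathcal S=\mathcal S(L,W,S,B)$ is any class with $S\ge1$, and $n\ge2$. Write $\widehat{\mathbb E}$ for the average over $Y_1,\dots,Y_n$. Put $\mathcal L_s=\ell(s,\cdot)-\ell(s^*,\cdot)$, so that $\mathbb E\mathcal L_s=\mathcal R(s)$ by (1).

**Step 1: an envelope.** For $s\in\mathcal S\cup\{s^*\}$ and $y=m_tx+\sigma_tZ$,

$$\|s(y,t)-s_x(y,t)\|\le\frac{m_t(2+\|x\|)}{\sigma_t^2}+\frac{2\|Z\|}{\sigma_t}.$$

Squaring, integrating, and using (3) with $\sigma_{\rm data}=0$, we get

$$\ell(s,x)\le F(x):=M\Big(1+\frac{\|x\|^2}{8D}\Big),\qquad M=\frac{16DT}{\sigma_{t_0}^2}.$$

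Since $\|X_0\|^2\le2+2\|\xi\|^2$, Jensen's inequality gives $\mathbb Ee^{F/M}\le e^{5/4}\,\mathbb Ee^{\xi_1^2/4}\le5$. In particular $\mathcal R(s)\le\mathbb EF\le2M$.

For $s,s'\in\mathcal S\cup\{s^*\}$, the triangle inequality for $\|\cdot\|_x$ gives

$$|\ell(s,x)-\ell(s',x)|\le2\sqrt{F(x)}\,\|s-s'\|_x.\tag{10}$$

The same observation underlies the Bernstein conditions in [YP] and Holk et al. (2024).

**Step 2: a single score.** Fix $s\in\mathcal S$ and let $\lambda=1/(16M\log n)\le1/(4M)$. Note that $|\mathcal L_s|\le F$. If $F(x)\le2M\log n$, then by (10)

$$\mathcal L_s^2e^{\lambda|\mathcal L_s|}\le8e^{1/8}M\log n\,\|s-s^*\|_x^2\le\lambda^{-1}\|s-s^*\|_x^2 .$$

If $F(x)>2M\log n$, then

$$\mathcal L_s^2e^{\lambda|\mathcal L_s|}\le F^2e^{F/(4M)}\lesssim M^2e^{F/(2M)}\le M^2e^{F/M}/n .$$

The inequality $e^z\le1+z+z^2e^{|z|}/2$ now yields

$$\mathbb Ee^{\pm\lambda\mathcal L_s}\le\exp\big(\pm\lambda\mathcal R(s)+\lambda\mathcal R(s)/2+C/n\big).$$

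By Chernoff's bound, for each $u>0$, with probability at least $1-2e^{-u}$,

$$|\widehat{\mathbb E}\mathcal L_s-\mathcal R(s)|\le\frac{\mathcal R(s)}2+\frac{C+u}{\lambda n}.\tag{11}$$

**Step 3: an oracle inequality.** Put $K=(B\vee1)(\|W\|_\infty+1)$ and $\Gamma=SL\log(nK/\sigma_{t_0})$. The following lemma is proved in Appendix B.1.

**Lemma B.1.** *There is a set $\mathcal S'\subseteq\mathcal S$, independent of the data law, with $\log|\mathcal S'|\lesssim\Gamma$ and the following property. For every $s\in\mathcal S$, some $s'\in\mathcal S'$ satisfies $|\mathcal L_s-\mathcal L_{s'}|\le F/n$ on all of $\mathbb R^D$.*

Apply (11) to each member of $\mathcal S'$ with $u=\log(4|\mathcal S'|/\delta)$. By Jensen's and Markov's inequalities, we also have $\widehat{\mathbb E}F\le M\log(10/\delta)$ with probability at least $1-\delta/2$. Hence, with probability at least $1-\delta$, all $s\in\mathcal S$ satisfy

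$$|\widehat{\mathbb E}\mathcal L_s-\mathcal R(s)|\le\frac{\mathcal R(s)}2+\zeta,\qquad\zeta=\frac{CM\log n}n\Big(\Gamma+\log\frac4\delta\Big).$$

On this event, $\mathcal R(\hat s)\le2\widehat{\mathbb E}\mathcal L_{\hat s}+2\zeta\le2\widehat{\mathbb E}\mathcal L_s+2\zeta\le3\mathcal R(s)+4\zeta$ for every $s\in\mathcal S$. That is,

$$\mathcal R(\hat s)\lesssim\inf_{s\in\mathcal S}\mathcal R(s)+\frac{DT\log n}{n\sigma_{t_0}^2}\Big(\Gamma+\log\frac4\delta\Big).\tag{12}$$

**Step 4: substituting the sizes.** (i) The hypothesis gives (4) for $\varepsilon=n^{-1/(2\beta+d)}$, because $\tilde\sigma_{t_0}\ge\sigma_{t_0}$. Theorem 3.3 then bounds the infimum in (12), and it gives $\Gamma\lesssim Dn^{d/(2\beta+d)}\log^5(nD)$. This proves (i).

(ii) Put $\varepsilon_0=(n\sigma_{t_0}^2)^{-1/(2\beta+d)}\in[\varepsilon,1]$. For $t_0\le1$ we have $t_0\lesssim\sigma_{t_0}^2\le2t_0$. Thus $\varepsilon^{-d}\le\sigma_{t_0}^{-2}\varepsilon_0^{-d}\lesssim t_0^{-1}\varepsilon_0^{-d}$, and $\mathcal S_n$ obeys (6).

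If $\varepsilon_0>1/e$, the claimed bound follows from $\mathcal R(\hat s)\le2M$. Otherwise (5) implies

$$D\varepsilon_0\le\sigma_{t_0}^2\qquad\text{and}\qquad H\sqrt D\,\varepsilon_0^{\beta\wedge1}\le\sigma_{t_0}.$$

So (4) holds for $\varepsilon$, and the infimum in (12) is $\lesssim(1+H^2D)\varepsilon_0^{2\beta}/\sigma_{t_0}^2$. Moreover $D\vee\sigma_{t_0}^{-2}\le n$, so (6) gives

$$\Gamma\lesssim\sigma_{t_0}^{-2}D^{9+2P}\varepsilon_0^{-d}(\log n)^{16+4P}.$$

Substitute both bounds into (12) and use $1/(n\sigma_{t_0}^2)=\varepsilon_0^{2\beta+d}$. ∎

### B.1 Proof of Lemma B.1

This is the standard rounding argument (cf. Schmidt-Hieber, 2020, Lemma 5), with the growth in the input kept explicit. Let $\tau\in(0,1)$. Obtain $s'$ from $s$ by rounding $\sigma^2$ and all weights toward zero to the grid $\tau\mathbb Z$. Then $s'\in\mathcal S$.

Fix an input $(y,t)$ and put $r=1+\|y\|+t$. In both networks, the entries of layer $l$ are bounded by $K^lr$. Their largest discrepancy $\eta_l$ satisfies $\eta_0=0$ and $\eta_l\le K\eta_{l-1}+\tau K^lr$. Hence $\eta_L\le\tau LK^Lr$.

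The map $\mathrm{clip}$ is $1$-Lipschitz, and $D\le K$. The factor $(m_t^2\sigma^2+\sigma_t^2)^{-1}$ changes by at most $\tau m_t^2\sigma_{t_0}^{-4}$. Therefore

$$\|s(y,t)-s'(y,t)\|\le3\tau LK^{L+1}\sigma_{t_0}^{-4}\,m_t(1+\|y\|+t).$$

Since $m_t=e^{-t}$ and $\mathbb E\|m_tx+\sigma_tZ\|^2\le\|x\|^2+D\le F(x)$, it follows that

$$\|s-s'\|_x\lesssim\tau LK^{L+1}\sigma_{t_0}^{-4}\sqrt{F(x)}.$$

By (10), the choice $\tau=\sigma_{t_0}^4/(CnLK^{L+1})$ gives $|\mathcal L_s-\mathcal L_{s'}|\le F/n$.

There are at most $S$ non-zero weights. Each has at most $LK^2$ possible positions and $3K/\tau$ possible values. So $|\mathcal S'|\le(2/\tau)(3LK^3/\tau)^S$, and $\log|\mathcal S'|\lesssim\Gamma$. ∎

## Appendix C. Proof of Proposition 4.1

We construct more well-separated laws than the class can serve. Let $k\to\infty$, and let $j=\lceil(c_0+1)\log_2k\rceil$, where $c_0$ is specified below. Set

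$$D=k+j,\quad\sigma_{\rm data}=0,\quad\sigma_{t_0}=1/D,\quad T=k,\quad H=2^{k+3}/\sqrt D,\quad n=2^{3k+9}D^5 .$$

For large $k$ we have $D\le2k$, condition (5) holds, and $A$ times (7) is at most $k^{\mathcal O(1)}4^{-k}$. By (6), the set in Lemma B.1 satisfies $\log|\mathcal S'|\le k^{c_0}2^k$ for large $k$. Here $c_0$ is an absolute constant, because only $D\le2k$ and $A\le k$ are used.

**Step 1: many separated laws.** For $b\in\{\pm1\}^D$, put

$$x_b=D^{-1/2}\big(b_1,\dots,b_k,\,2^{-j}b_{k+1},\dots,2^{-j}b_D\big).$$

The polygonal path through these points in lexicographic order lies in the unit ball. Its $\|\cdot\|_\infty$-length is at most $2D^{-1/2}(2^k+2^{D-j})=H/2$.

Given a probability vector $w=(w_b)$, let $g_w$ traverse this path at constant speed in total time $1/2$, pausing for time $w_b/2$ at each $x_b$. Then $g_w$ satisfies Assumption 3.1. The law of $g_w(U)$ is $\frac12\mu_0+\frac12\sum_bw_b\delta_{x_b}$, where $\mu_0$ does not depend on $w$. Let $\mathsf p^w$ be the resulting law of $X_{t_0}$.

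The sign vector of $m_{t_0}x_b+\sigma_{t_0}Z$ is obtained from $b$ by independent flips. Write $(1-\theta_l)/2$ for the flip probability in coordinate $l$. For large $k$, we have $\theta_l\ge1-e^{-D/4}$ if $l\le k$, and $\theta_l\ge2^{-j}$ if $l>k$.

The transition matrix of the flips is a tensor product of $2\times2$ matrices. Its inverse has $\ell^1\to\ell^1$ norm $\prod_l\theta_l^{-1}\le2^{j^2+1}$. Hence

$$\mathrm{TV}(\mathsf p^w,\mathsf p^{w'})\ge2^{-j^2-2}\,\mathrm{TV}(w,w').$$

Group the points into $m=2^{D-1}$ pairs, and let $w$ put mass $1/m$ on one point of each pair. The Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9) provides $2^{m/8}$ binary words of length $m$ at pairwise Hamming distance at least $m/8$. This gives $2^{m/8}$ laws $\mathsf p^w$ at pairwise total variation distance at least $2^{-j^2-5}$.

**Step 2: each law needs its own score.** Every $s\in\mathcal S$ is Lipschitz in $y$, uniformly in $t\in[t_0,T]$. Let $\Pi_s$ be the law at time $T-t_0$ of the solution to

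$$\mathrm dZ_t=\big(Z_t+2s(Z_t,T-t)\big)\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad Z_0\sim\mathcal N(0,I_D).$$

The standard Girsanov bound (Song et al., 2021b, Theorem 1; S. Chen et al., 2023) states that

$$\mathrm{KL}(\mathsf p_{t_0}^*\|\Pi_s)\le\mathrm{KL}\big(\mathsf p_T^*\|\mathcal N(0,I_D)\big)+\mathcal R(s).$$

By convexity, the first term on the right is $\lesssim De^{-2T}$.

Suppose that, for each $w$, the class contains a score whose risk is at most $A$ times (7). Passing to $\mathcal S'$ raises the risk by at most $2M/n\le k^{\mathcal O(1)}8^{-k}$. By Pinsker's inequality, each $\mathsf p^w$ is then within $k^{\mathcal O(1)}2^{-k}$ of some $\Pi_{s'}$ with $s'\in\mathcal S'$.

For large $k$ this distance is less than $2^{-j^2-6}$, so distinct laws require distinct $s'$. Thus

$$2^{k+j-4}\log2\le\log|\mathcal S'|\le k^{c_0}2^k .$$

Since $2^j\ge k^{c_0+1}$, this fails for large $k$. ∎
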